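# Percolation Bounds on Recovery and Causal Discovery under Nonstationary Missingness Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

When values are missing not at random, constraint-based causal discovery corrects its independence tests by reweighting. The weights require the causes of missingness of the tested variables, then the causes of their missingness, and so on. Only records that are complete on this closure are used. We ask how much of this cost any method can avoid.

We consider independent records of finite-valued variables, with conditionally independent missingness indicators and no self-masking. The observation probabilities may drift over time within a factor $e^{\pm\eta}$ of known values in $[a,b]\subset(0,1)$. For **every** missingness graph, we bound the worst-case minimax error of recovering a marginal by site percolation on that graph. The upper bound uses the parameter $1-a/b$, and the lower bound uses $((b-a)/(b+a))^2$.

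On an infinite graph with percolation threshold $p_c<1$, large samples and small drift make the error uniformly small over finite truncations if $b/a<1/(1-p_c)$. They do not if $b/a\ge4/(1-p_c)$. The first constant is sharp. On a square torus with $d$ variables, $N$ records and $b/a\ge35$, the error has order $\min\{1,\eta d+e^{\Theta(d)}/\sqrt N\}$, which complete-case weighting attains up to constants. The general lower bounds also apply to detecting one strong edge in dense causal models that satisfy all assumptions of CANMI.

## 1 Introduction

Causal discovery from incomplete data depends on recovering distributions that were never fully observed. Missingness graphs describe when this is possible (Mohan et al., 2013). MVPC (Tu et al., 2019) uses them to correct the PC algorithm. CANMI (Anonymous) extends the correction to missingness mechanisms that change over time. Its Theorem 1 gives a recovery formula, and its Theorem 3 states that the resulting skeleton is correct.

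These are population-level statements. To run a single test, Step 4 of CANMI closes the tested variables under the relation "is a cause of the missingness of", and reweights the records that are complete on this closure $\mathbf Z$. This has two costs. Complete records are exponentially rare in $|\mathbf Z|$. Also, a drift of relative size $\eta$ that is missed in each weight can accumulate to a bias of order $\eta|\mathbf Z|$. The closure can contain every variable, even when each indicator has only two causes.

A better estimator might ignore distant members of the closure, or make use of incomplete records. This leads to our question: *given a missingness graph, how much of the closure must every method pay for?*

We show that the relevant quantity is the size of a percolation cluster inside the closure. For the lower bound, we construct pairs of models from an orthogonal basis in which squared norms are percolation probabilities. The construction allows arbitrary shared causes and cycles of dependence.

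Table 1: Scope of the available guarantees.

| | MVPC | CANMI | Guo & Nabi | Ma et al. | This paper |
|---|---|---|---|---|---|
| Missingness specified by a graph | ✓ | ✓ | ✓ | ✗ | ✓ |
| Time-varying mechanisms | ✗ | ✓ | ✗ | ✗ | ✓ |
| Minimax bounds | ✗ | ✗ | ✗ | ✓ | ✓ |
| Lower bound for each given graph | ✗ | ✗ | ✗ | ✗ | ✓ |

**Contributions.** Under Conditions 1 and 2 below, we prove the following.

- For every missingness graph, percolation gives lower and upper bounds on the minimax error, in terms of both sample size and drift (Theorems 1 and 2). They locate the critical ratio $b/a$ within a factor of four (Corollary 1).
- On a torus with $b/a\ge35$, both costs of complete-case weighting are unavoidable (Theorem 3 and Corollary 2).
- The bounds of Theorem 1 extend to detecting a single strong edge under all seven assumptions of CANMI (Theorem 4).

Appendix A discusses related work and the origins of our tools.

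**Outline.** Section 2 fixes the setting. Section 3 gives the results and constructions, Section 4 applies them to several graphs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Missingness graph

The partially observed variables are $X_v$ for $v\in I$, where $|I|=d$. The fully observed variables are collected in $W$. All alphabets are finite. The indicator $R_v$ equals $1$ when $X_v$ is missing. We write $O_v=1-R_v$ and $O=\{v:O_v=1\}$.

Let $M(v)\subseteq I\setminus\{v\}$ index the partially observed causes of $R_v$. The digraph $D$ has an arc from $v$ to each member of $M(v)$, and it may contain cycles. We fix a target node $r$. Its closure $\mathbf Z$ is the set of nodes reachable from $r$ in $D$.

### 2.2 Percolation

Let $\omega\subseteq I$ be a set of *open* nodes. The *reached set* $C(\omega)$ is the smallest set that contains $r$ and contains $M(v)$ for each of its open members $v$. Put $K(\omega)=|C(\omega)|$.

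The *cluster* of $\omega$ is the pair $(A,B)=(C(\omega)\cap\omega,\ C(\omega)\setminus\omega)$. Let $\mathcal C$ be the set of all clusters. Exploring outward from $r$ gives two facts.

- **(C1)** A set $\omega$ has cluster $(A,B)\in\mathcal C$ if and only if $\omega\cap(A\cup B)=A$. These events therefore partition the subsets of $I$.
- **(C2)** If $(A,B)\in\mathcal C$ and $\omega\cap B=\emptyset$, then $C(\omega)\subseteq A\cup B$.

Under $\mathbb P_\rho$, with expectation $\mathbb E_\rho$, nodes are open independently with probability $\rho$. At $\rho=1$ the reached set is $\mathbf Z$.

### 2.3 Assumptions

Fix $0<a<b<1$ and $\eta\ge0$ with $be^\eta<1$. Define
$$p=1-\frac ab,\qquad \delta=\frac{b-a}{b+a},\qquad J=\frac12\log\frac ba,$$
so that $\tanh J=\delta$.

**Condition 1** (Sampling). *Records at times $t=1,\dots,N$ are independent, with arbitrary complete-data laws $P_t$. Given the complete record $(x,w)$ at time $t$, the $O_v$ are independent with means $q_{v,t}(x_{M(v)},w)$.*

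**Condition 2** (Bounded drift). *The analyst knows reference probabilities $\pi_{v,t}(x_{M(v)},w)\in[a,b]$ such that $|\log(q_{v,t}/\pi_{v,t})|\le\eta$.*

The reference may vary over time, so $\eta$ measures the drift that remains unmodelled. Supplying $D$ and $\pi$ to the analyst only strengthens a lower bound.

Theorem 4 also uses the seven assumptions of CANMI:

1. Hidden confounders are smooth functions of the time index $T$.
2. The causal Markov condition holds.
3. The distribution is faithful.
4. Indicators have no children.
5. A conditional independence holds given that all variables involved are observed exactly when it holds given that at least one is missing.
6. No indicator is a function of another.
7. No variable causes its own missingness.

## 3 Main Results

### 3.1 Problem definition

For a function $f$ with $|f|\le1$, the goal is to estimate the time-averaged mean
$$\bar f=\frac1N\sum_{t=1}^N E_{P_t}f(X_r,W).$$
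We study the minimax error
$$\mathcal R_N(D,\eta)=\sup_{\text{alphabets},\,f,\,\pi}\ \inf_{\hat f}\ \sup_{(P_t,\,q_{v,t})}E|\hat f-\bar f|.$$
The inner supremum ranges over models satisfying Conditions 1 and 2. The estimator knows everything chosen in the outer supremum.

Complete-case weighting averages $f\prod_{v\in\mathbf Z}(O_v/\pi_{v,t})$ over records. After division by $\cosh(\eta|\mathbf Z|)$, the weight has conditional mean within $\tanh(\eta|\mathbf Z|)$ of $1$ and lies in $[0,a^{-|\mathbf Z|}]$. The error of this estimator is therefore at most
$$\eta|\mathbf Z|+\sqrt{2a^{-|\mathbf Z|}/N}.\tag{1}$$

### 3.2 Theoretical analysis

All proofs are in Appendix B. Our main result limits the possible improvement on (1).

**Theorem 1** (Lower bound for every graph). *For every $D$, $N$ and $\eta$, and every integer $n\ge1$,*
$$\mathcal R_N(D,\eta)^2\ \ge\ \mathbb E_{\delta^2}\big[1-(\cosh\eta)^{-2K}\big],\tag{2}$$
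$$\mathcal R_N(D,\eta)^2\ \ge\ \frac1{64}\,\mathbb P_{\delta^2}(K\ge n)\,\min\{1,\ b^{-n}/N\}.\tag{3}$$
*Bound (3) holds even for identically distributed records and an exactly known, time-invariant mechanism.*

Suppose the reached set has $n$ nodes with constant probability. Then small error requires exponentially many records in $n$. Moreover, drift of size $n^{-1/2}$ forces a constant error at every sample size.

The upper bound involves the same random variable at a different parameter.

**Theorem 2** (Upper bound for every graph). *For every $D$, $N$ and $\eta$, and every integer $n\ge0$,*
$$\mathcal R_N(D,\eta)\ \le\ \mathbb E_p\big[\tanh(\eta K)\mathbf 1\{K\le n\}\big]+\mathbb P_p(K>n)+\sqrt{2a^{-n}/N}.$$

Call $D$ *symmetric* if $u\in M(v)$ implies $v\in M(u)$. An example is a sensor network in which each sensor's dropout depends on its neighbours' readings. For such graphs we obtain a lower bound in which drift accumulates linearly.

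**Theorem 3** (Symmetric graphs). *Suppose that $D$ is symmetric and $|M(v)|\le k$ for all $v$. Let $p'=(b-a)/(b-a+2^ka)$, and let $A$ be the open part of the cluster. Then, for every $N$,*
$$\mathcal R_N(D,\eta)\ge\mathbb E_{p'}\tanh(\eta|A|).$$

We now turn from estimation to causal discovery. Let $Y$ be an additional fully observed sign.

**Theorem 4** (An undetectable edge). *Let $\eta>0$, $N\ge2$ and $\theta=\mathbb P_{\delta^2}(K\ge n)>0$. Suppose that $N\le b^{-n}/4$ or $n\tanh^2\eta\ge1$. Then there are two finite families of models with missingness graph $D$ and a common reference $\pi$. They satisfy Conditions 1 and 2 and Assumptions 1–7, and have the following properties.*

1. *Their causal skeletons differ only in the edge between $Y$ and $X_r$.*
2. *In the first family, $Y$ and $X_r$ are independent. In the second, $\operatorname{Cov}(Y,G)\ge\sqrt\theta/3$ at every time, for a known $\pm1$-valued function $G$ of $X_r$.*
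3. *Every algorithm decides this edge incorrectly with probability at least $1/3$ in some model of the two families.*

By property 2, $O(1/\theta)$ records without missingness would suffice to decide the edge.

### 3.3 Constructions

**The hard instances.** Let $\mu$ be the product law on $(s,u)\in\{\pm1\}^I\times\{\pm1\}^I$ given by
$$\mu(s,u)\propto\exp\Big(J\sum_vs_v+\eta\sum_vu_v\Big).$$
Thus $E_\mu s_v=\delta$ and $E_\mu u_v=\tau:=\tanh\eta$.

The construction takes functions $g,h$ of $(s,u)$ with $|g|\le h$ and $E_\mu h=1$. It also takes a sign $\sigma$ and an array of signs $\varepsilon_{v,t}$. A record at time $t$ is generated in four steps.

*Step 1: Drawing the hidden signs.* Draw $(s,u)$ and a sign $G$ with joint probability
$$\tfrac12\,\mu(s,u)\big(h(s,u)+\sigma Gg(s,u)\big).$$
Store $G$ in $X_r$ and take $f=G$. Then $\bar f=\sigma E_\mu g$.

*Step 2: Sharing each sign among its causes.* Independently for each $v$, draw $|M(v)|+1$ signs uniformly, subject to their product being $s_v$. Store one of these shares in $W$, and one in $X_j$ for each $j\in M(v)$.

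*Step 3: Adding time dependence.* Store $\zeta_v=u_v\varepsilon_{v,t}$ in $W$.

*Step 4: Masking.* Set
$$\pi_v=\sqrt{ab}\,e^{-Js_v}\in\{a,b\},\qquad q_{v,t}=\pi_ve^{-\eta\zeta_v\varepsilon_{v,t}}=\pi_ve^{-\eta u_v}.$$

Both $\pi_v$ and $q_{v,t}$ are functions of $(X_{M(v)},W,t)$. Hence every choice of $(\sigma,\varepsilon)$ satisfies Conditions 1 and 2. The proofs choose $g$ so that $E_\mu g$ is large while the observed data reveal little about $\sigma$.

**The estimator.** For Theorem 2 we average $fF$ over records, where
$$F=\sum_{\substack{(A,B)\in\mathcal C\\|A\cup B|\le n}}\frac1{\cosh(\eta|A\cup B|)}\prod_{v\in A}O_v\Big(\frac1{\pi_{v,t}}-\frac1b\Big)\prod_{v\in B}\frac{O_v}b.\tag{4}$$
A term vanishes unless all of $A\cup B$ is observed. This set contains $r$ and contains $M(v)$ for every $v\in A$, so $fF$ can be computed from the observed record.

## 4 Examples

### 4.1 Infinite graphs

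Let $D$ be infinite, with every $M(v)$ finite. Let $D_L$ be the subgraph induced by the nodes within $L$ steps of $r$. Define
$$\mathcal R_*=\inf_{N,\ \eta>0}\ \sup_L\ \mathcal R_N(D_L,\eta),\qquad p_c=\sup\{\rho:\mathbb P_\rho(K=\infty)=0\}.$$
Thus $\mathcal R_*=0$ means that enough data and small enough drift give accurate recovery at every system size.

**Corollary 1.** *We have*
$$\sqrt{\mathbb P_{\delta^2}(K=\infty)}\ \le\ \mathcal R_*\ \le\ \mathbb P_p(K=\infty).$$
*In particular, $\mathcal R_*=0$ for all $0<a<b<1$ if and only if $p_c=1$. When $p_c<1$,*
$$\frac ba<\frac1{1-p_c}\ \Longrightarrow\ \mathcal R_*=0,\qquad\quad \frac ba>\frac{(1+\sqrt{p_c})^2}{1-p_c}\ \Longrightarrow\ \mathcal R_*>0.$$
*The first threshold is sharp. For each $p_c\in(0,1)$ there is a graph, with unbounded degrees, for which $\mathcal R_*>0$ whenever $b/a>1/(1-p_c)$.*

### 4.2 A sensor grid

**Corollary 2.** *Let $D$ be the square torus with $d\ge9$ nodes, where $M(v)$ consists of the four neighbours of $v$. There is an absolute constant $c>0$ such that, whenever $b/a\ge35$,*
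$$c\min\Big\{1,\ \eta d+\sqrt{b^{-cd}/N}\Big\}\ \le\ \mathcal R_N(D,\eta)\ \le\ \min\Big\{1,\ \eta d+\sqrt{2a^{-d}/N}\Big\}.$$

On this graph, no method improves on (1) in the worst case, apart from constants (including the one in the exponent).

### 4.3 Randomly chosen causes

The experiments of CANMI give each indicator up to two causes. The next result covers bounded numbers of causes, with constants depending only on $k$, $a$ and $b$.

**Corollary 3.** *Let $k\ge2$ and $d\ge2$.*

1. *If $kp<1$, every graph with $|M(v)|\le k$ satisfies $\mathcal R_N(D,\eta)\le\eta/(1-kp)+CN^{-\gamma}$, for some $\gamma>0$.*
2. *If $k\delta^2>1$ and the sets $M(v)$ are formed independently by $k$ uniform draws from $I\setminus\{v\}$, then*
$$E_D\,\mathcal R_N(D,\eta)\ge c\min\Big\{1,\ \eta\sqrt d+\sqrt{b^{-cd}/N}\Big\}.$$

For $k=2$, the two conditions read $b/a<2$ and $b/a>3+2\sqrt2$.

## 5 Conclusion

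The worst-case cost of correcting for missingness is controlled by percolation among its causes. When clusters are small, the estimator (4) removes the dependence on the size of the closure. When they are large, exponential sample requirements and sensitivity to small drift affect every method. Whether the parameter $\delta^2$ in Theorem 1 gives the best possible general threshold remains open.

# Appendix

## A Related Work

The recovery formulas of MVPC and CANMI descend from Mohan et al. (2013). Guo & Nabi (2026) construct recursive weighting estimators for a larger class of graphs and establish their large-sample properties. These works concern identification and particular estimators. We know of no earlier minimax lower bound that applies to each prescribed missingness graph.

Bounded uncertainty in selection probabilities is a standard sensitivity model (Aronow & Lee, 2013). Ma et al. (2024) and Verchand et al. (2026) obtain statistical and computational limits for related departures from missingness (completely) at random. Our reference mechanism is itself missing not at random, and the difficulty comes from the recursion among its causes.

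Schulman & Srivastava (2016) construct ill-conditioned causal identification problems. Robins et al. (2003) rule out uniformly consistent causal inference under faithfulness alone. Theorem 4 concerns an edge that is easy to decide without missingness, so it isolates a different obstruction.

Several of our tools are borrowed.

- The link between orthogonality conditions and secret sharing appears in Bogdanov et al. (2016).
- Hiding confounding behind random signs follows Robins & Ritov (1997).
- The expansion (4) is in the spirit of disagreement percolation (van den Berg & Maes, 1994).
- The parameter $\delta^2$ is familiar from information percolation (Evans & Schulman, 1999; Abbe & Boix-Adserà, 2020). There, percolation bounds a transmitted signal from above. Here it bounds an unavoidable bias from below.
- Theorem 3 uses the coupling of Edwards & Sokal (1988), and Theorem 4 uses the genericity argument of Meek (1995).

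## B Proofs

### B.1 What the observed data reveal

In the construction of Section 3.3, draw the $\varepsilon_{v,t}$ independently and uniformly. Under this prior, the observed records are independent and identically distributed. Define
$$S(O)=\{v:M(v)\subseteq O\}.$$

The $\zeta_v$ are now uniform and independent of $(s,u,G,O)$ and of the shares. If $v\notin S(O)$, at least one share of $s_v$ is missing, so the visible shares are independent uniform signs. If $v\in S(O)$, the shares are uniform given their product. Therefore the observed record is obtained from the *reduced record*
$$\big(O,\ G\,\mathbf 1\{r\in O\},\ s_{S(O)}\big)$$
by a randomization that does not depend on $\sigma$.

Let $P_\sigma$ be the law of the reduced record. The targets are $\pm E_\mu g$ for every $\varepsilon$, so Le Cam's two-point bound gives
$$\mathcal R_N(D,\eta)\ge E_\mu g\cdot\big(1-\mathrm{TV}(P_+^{\otimes N},P_-^{\otimes N})\big).\tag{5}$$

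We will use the following observation twice:
$$r\in O\ \text{ and }\ \omega\subseteq S(O)\quad\Longrightarrow\quad C(\omega)\subseteq O.\tag{6}$$
It holds because $O$ contains $r$ and contains $M(v)$ for every open $v$.

Call a function $\psi(s,u)$ *blind* if, for every $(A,B)\in\mathcal C$, its sum over the coordinates $(s_B,u_{A\cup B})$ is zero for all values of the other coordinates.

**Lemma 1.** *If $\psi\ne0$ is blind, then $\mathcal R_N(D,\eta)\ge E_\mu\psi/E_\mu|\psi|$ for every $N$.*

*Proof.* Take $g=\psi/E_\mu|\psi|$ and $h=|g|$. By (5), it suffices to show that $P_+=P_-$.

The law of $(s,u,O)$ does not depend on $\sigma$, so we need only consider $O\ni r$. Write $q_v=\pi_ve^{-\eta u_v}$ and note that $\mu\propto\prod_v1/q_v$. The difference $P_+-P_-$ at a reduced record is then proportional to
$$\sum_{u,\ s_{I\setminus S(O)}}\psi(s,u)\prod_{v\notin O}\frac{1-q_v}{q_v}.$$

Let $(A,B)$ be the cluster of $S(O)$. Then $B\cap S(O)=\emptyset$, so the coordinates $(s_B,u_{A\cup B})$ are all summed over. By (6), $A\cup B\subseteq O$, so the product does not depend on these coordinates. The sum vanishes because $\psi$ is blind. ∎

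### B.2 Proof of Theorem 1, bound (2)

For $\omega,\gamma\subseteq I$, define
$$e_\omega(s)=\prod_{v\in\omega}\delta s_v\prod_{v\notin\omega}(1-\delta s_v),\qquad e'_\gamma(u)=\prod_{v\in\gamma}\tau u_v\prod_{v\notin\gamma}(1-\tau u_v).$$
Under $\mu$, the variable $\delta s_v$ has mean and second moment both equal to $\delta^2$. The variable $1-\delta s_v$ has mean and second moment both equal to $1-\delta^2$. Their product has mean zero. Hence the $e_\omega$ are orthogonal, and
$$E_\mu e_\omega=E_\mu e_\omega^2=\mathbb P_{\delta^2}(\{\omega\}).\tag{7}$$
The same statements hold for the $e'_\gamma$, with $\tau^2$ in place of $\delta^2$.

Set
$$\psi=\sum_{(\omega,\gamma):\ \gamma\cap C(\omega)\ne\emptyset}e_\omega e'_\gamma.$$
By independence and orthogonality,
$$E_\mu\psi=E_\mu\psi^2=\mathbb E_{\delta^2}\big[1-(1-\tau^2)^K\big]=:\lambda.$$
We may assume $\lambda>0$.

We claim that $\psi$ is blind. Fix a cluster $(A,B)$ and one term $e_\omega e'_\gamma$ of the sum. If $\omega$ meets $B$, the term is odd in some $s_v$ with $v\in B$. Otherwise (C2) gives $C(\omega)\subseteq A\cup B$. Then $\gamma$ meets $A\cup B$, and the term is odd in some $u_v$ with $v\in A\cup B$. In both cases its sum over $(s_B,u_{A\cup B})$ is zero.

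Lemma 1 and the Cauchy–Schwarz inequality give $\mathcal R_N\ge\lambda/\sqrt\lambda$. Since $1-\tau^2=(\cosh\eta)^{-2}$, this is (2). ∎

### B.3 Proof of Theorem 1, bound (3)

Use the construction without $u$ and $\zeta$, so that $q_v=\pi_v$. These models are stationary, and they satisfy Condition 2 for every $\eta$.

Let $P_0$ and $E_0$ refer to the choice $g=0$, $h=1$. In this model $s\sim\mu$ and $G$ is an independent fair sign. Write $\chi_\omega=\prod_{v\in\omega}s_v$.

**Lemma 2.** *If $\psi$ lies in the span of $\{\chi_\omega:K(\omega)\ge n\}$, then*
$$E_0\Big[E_0[G\psi\mid\text{reduced record}]^2\Big]\le b^nE_\mu\psi^2.$$

*Proof.* **Expansion.** The inner expectation equals $G\,\mathbf 1\{r\in O\}\,E_0[\psi\mid O,s_{S(O)}]$.

On one coordinate, $\mu(s_v)\pi_v$ is a constant, which we call $\alpha/2$. Given $O$, the $s_v$ are therefore independent, and they are uniform for $v\in O$. Expand
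$$\psi=\sum_{\omega\subseteq O}\chi_\omega\,\psi_{O,\omega}(s_{I\setminus O}).$$
Conditioning also on all of $s_{I\setminus O}$ can only increase the second moment. By Parseval's identity, the left side of the lemma is thus at most
$$\sum_{O\ni r}\ \sum_{\omega\subseteq O\cap S(O)}P_0(O)\,E_0[\psi_{O,\omega}^2\mid O].\tag{8}$$

**Quadratic forms.** For a function $\phi(s)=\phi_0+\phi_1s$ of one sign, define the positive semidefinite forms
$$Q_0(\phi)=\alpha\phi_0^2,\qquad Q_1(\phi)=\alpha\phi_1^2,\qquad Q_*(\phi)=E_\mu[(1-\pi)\phi^2],\qquad Q(\phi)=E_\mu\phi^2.$$
Since $(Q_0+Q_1)(\phi)=E_\mu[\pi\phi^2]$, we have
$$Q_0+Q_1+Q_*=Q,\qquad Q_0+Q_1\preceq bQ.\tag{9}$$
The term of (8) indexed by $(O,\omega)$ equals
$$\big(Q_1^{\otimes\omega}\otimes Q_0^{\otimes(O\setminus\omega)}\otimes Q_*^{\otimes(I\setminus O)}\big)(\psi).$$

**Only large clusters contribute.** Consider a nonzero term, and let $(A,B)$ be the cluster of $\omega$. By (6), $A\cup B\subseteq O$. Since $\psi_{O,\omega}\ne0$, some $\omega'$ satisfies $K(\omega')\ge n$ and $\omega'\cap O=\omega$. By (C1), $\omega'$ also has cluster $(A,B)$, so $|A\cup B|\ge n$.

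Group the terms by $(A,B)$, and allow any of $Q_0,Q_1,Q_*$ at each node outside $A\cup B$. This only adds nonnegative terms. By (9), the sum (8) is at most
$$\sum_{\substack{(A,B)\in\mathcal C\\|A\cup B|\ge n}}\big(Q_1^{\otimes A}\otimes Q_0^{\otimes B}\otimes Q^{\otimes\,\mathrm{rest}}\big)(\psi).\tag{10}$$

**Summation.** Put $Q_0'=Q_0/b$ and $Q_1'=Q-Q_0'$. By (9), $0\preceq Q_1\preceq bQ_1'$. Tensor products preserve the order of positive semidefinite forms, so (10) is at most
$$b^n\sum_{(A,B)\in\mathcal C}\big((Q_1')^{\otimes A}\otimes(Q_0')^{\otimes B}\otimes Q^{\otimes\,\mathrm{rest}}\big)(\psi).$$
Expand each remaining $Q$ as $Q_0'+Q_1'$. By (C1), every assignment of $Q_0'$ or $Q_1'$ to the nodes then occurs exactly once. The sum therefore equals $Q^{\otimes I}(\psi)=E_\mu\psi^2$. ∎

We now prove (3). Let $\theta=\mathbb P_{\delta^2}(K\ge n)$, which we may assume is positive, and set
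$$\psi=\sum_{\omega:\,K(\omega)\ge n}e_\omega.$$
By (7), $E_\mu\psi=E_\mu\psi^2=\theta$. Each $e_\omega$ is a combination of characters $\chi_{\omega'}$ with $\omega'\supseteq\omega$, and $K$ is increasing. So Lemma 2 applies.

Put $\kappa=\min\{1,(4Nb^n)^{-1/2}\}$, and take
$$g=\frac{\kappa\psi}{2\sqrt\theta},\qquad h=1+\frac{|\psi|-E_\mu|\psi|}{2\sqrt\theta}.$$
Then $E_\mu h=1$ and $E_\mu g=\kappa\sqrt\theta/2$. Since $E_\mu|\psi|\le\sqrt\theta$, we also have $h-|g|\ge1/2$. It follows that
$$\frac{dP_\pm}{dP_0}\ge\frac12,\qquad \frac{dP_+}{dP_0}-\frac{dP_-}{dP_0}=\frac\kappa{\sqrt\theta}\,E_0[G\psi\mid\text{reduced record}].$$
Lemma 2 now bounds the chi-squared divergence:
$$\chi^2(P_-\,\|\,P_+)\le2\kappa^2b^n.\tag{11}$$

For $N$ records, the divergence is at most $e^{2N\kappa^2b^n}-1\le e^{1/2}-1<1$. The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and (5) give $\mathcal R_N\ge\kappa\sqrt\theta/4$, which implies (3). ∎

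### B.4 Proof of Theorem 2

Condition on the complete record at time $t$, and put $\rho_v=1-\pi_{v,t}/b\in[0,p]$. Let $\mathbb E_{\boldsymbol\rho}$ refer to percolation in which node $v$ is open with probability $\rho_v$. By (C1), formula (4) can be written as
$$F=\mathbb E_{\boldsymbol\rho}\Big[\frac{\mathbf 1\{K\le n\}}{\cosh(\eta K)}\prod_{v\in C(\omega)}\frac{O_v}{\pi_{v,t}}\Big].$$

Averaging over the indicators replaces the product by a number in $[e^{-\eta K},e^{\eta K}]$. After division by $\cosh(\eta K)$, this number is within $\tanh(\eta K)$ of $1$. The conditional mean of $F$ therefore differs from $1$ by at most
$$\mathbb E_{\boldsymbol\rho}\big[\tanh(\eta K)\mathbf 1\{K\le n\}+\mathbf 1\{K>n\}\big].$$
The integrand is increasing in $\omega$, so we may replace each $\rho_v$ by $p$. This bounds the bias.

Also, $0\le F\le a^{-n}$ and $EF\le2$, so $E(fF)^2\le2a^{-n}$. Independence of the records gives the last term of the bound. ∎

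### B.5 Proof of Theorem 3

Call the undirected edges of $D$ *links*, and attach one extra link $e_0$ to $r$ alone. For each node $v$, choose an incident link $e(v)$.

Given signs $z_e$ on the links, set $s_v(z)=1$ if all links at $v$ have the same sign, and $s_v(z)=-1$ otherwise. Set $u_v(z)=z_{e(v)}$. For a node without links, set $s_v=u_v=1$. Define
$$\psi(s,u)=\sum_zz_{e_0}\mathbf 1\{s(z)=s,\ u(z)=u\}.$$

For a cluster $(A,B)$, flip the signs on the set consisting of $e_0$ and all links touching $A$. This involution reverses $z_{e_0}$. At a node of $A$ it flips every link. At a node outside $A\cup B$ it flips none, by symmetry of $D$. It therefore changes $(s,u)$ only in the coordinates $(s_B,u_{A\cup B})$, and so $\psi$ is blind.

Let $m$ be the mean of $z_{e_0}$ under the law proportional to $\mu(s(z),u(z))$. We show below that $m\ge0$. Since $E_\mu|\psi|\le\sum_z\mu(s(z),u(z))$, Lemma 1 then gives $\mathcal R_N\ge m$.

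Write $e^{Js_v}\propto1+(b/a-1)\mathbf 1\{s_v=1\}$ and expand the product over $v$. This couples $z$ with a random set $\omega$ of open nodes. Links that meet at an open node must have equal signs, which partitions the links into classes. For a class $H$, let $n_H=|\{v:e(v)\in H\}|$. The law of $\omega$ is proportional to
$$(b/a-1)^{|\omega|}\prod_H2\cosh(\eta n_H).$$
The class of $e_0$ contains every link touching $A(\omega)$. Hence
$$E[z_{e_0}\mid\omega]\ge\tanh(\eta|A(\omega)|).$$

Opening a node merges at most $k+1$ classes, and $\cosh(\sum x_i)\ge\prod\cosh x_i$ for $x_i\ge0$. Given all other nodes, the odds that it is open are therefore at least $(b/a-1)2^{-k}=p'/(1-p')$. Sampling the nodes one at a time shows that $\omega$ stochastically dominates $\mathbb P_{p'}$. Since $|A|$ is increasing, $m\ge\mathbb E_{p'}\tanh(\eta|A|)$. ∎

### B.6 Proof of Theorem 4

**The two hypotheses.** Let $Y$ be a fresh fair sign in each record. Generate the rest of the record with $\sigma=1$ under the first hypothesis, and with $\sigma=Y$ under the second. Then $Y$ is independent of $X_r$ under the first hypothesis, and $\operatorname{Cov}(Y,G)=E_\mu g$ under the second.

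If $n\tau^2\ge1$, use the functions from B.2. The observed laws, averaged over $\varepsilon$, are identical. Moreover,
$$E_\mu g\ge\sqrt{\theta(1-e^{-1})}>\sqrt\theta/2.$$

If $N\le b^{-n}/4$, use the functions from B.3, where now $\kappa=1$ and $E_\mu g=\sqrt\theta/2$. The hypotheses differ only when $Y=-1$. By (11), their chi-squared divergence is at most $b^n$ per record. The total variation distance for $N$ records is thus at most $\frac12\sqrt{e^{1/4}-1}<0.27$.

In either case, every test has average error probability above $0.36$.

**The graphs.** Add an independent fair sign to each variable other than $Y$, so that no alphabet is trivial. Order the variables as $Y$, $X_r$, the remaining $X_v$, and $W$. For the second family, use the complete DAG in this order. For the first, delete $Y\to X_r$.

Let $T$ be uniform on $\{1,\dots,N\}$ and make it a parent of $W$. Give $R_v$ the parents $X_{M(v)}$, $W$ and $T$. The constructed models factorize according to these graphs.

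**Assumptions 3 and 5.** Each conditional independence is a system of polynomial equations in the entries of the conditional probability tables. If one choice of tables violates it, then almost every choice does.

For faithfulness, we use the argument of Meek (1995). Every d-connection persists in a singly connected subgraph. This subgraph consists of an active path, together with directed paths from its colliders to the conditioning set. Give its sources independent nonconstant signs, and let each of its other nodes be the product of its parents in the subgraph. Make all remaining nodes independent of these. Conditioning the relevant nodes on $+1$ makes the two endpoints equal and nonconstant. Since $N\ge2$, a sign function of $T$ can serve as a source. Thus almost all tables are faithful.

For Assumption 5, we show that for almost all tables, every pair of variables is dependent under both conditioning events, whatever the conditioning set. The assumption is vacuous if none of the variables involved can be missing.

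- For an adjacent pair, let one variable copy a fair sign from the other. Make everything else independent, with nonconstant indicators.
- For the nonadjacent pair $(Y,X_r)$, let both be independent fair signs and let $W$ be their product. Let $R_r=\mathbf 1\{W=-1\}$, with all other indicators zero. Either event then fixes the product of the pair.

**Perturbation.** Since $\eta>0$, the positive tables with $|\log(q/\pi)|<\eta$ form an open set. Its closure contains every constructed model. We can therefore move each of the finitely many models into this set, by an arbitrarily small amount, so that Assumptions 3 and 5 hold. For a small enough move, the covariance stays above $\sqrt\theta/3$ and the error probability stays above $1/3$.

In the first family, $Y$ and $X_r$ remain independent because both are sources. In both families their joint law is time-invariant. Assumptions 2, 4 and 7 hold by construction, and Assumption 6 holds by positivity. For Assumption 1, interpolate the $N$ values of each time-dependent table by a smooth function of time. ∎

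### B.7 Proofs of the corollaries

*Proof of Corollary 1.* The size of the reached set in $D_L$ increases to $K$ as $L\to\infty$. Bound (2) therefore gives the lower bound for every $N$ and every $\eta>0$. For the upper bound, Theorem 2 gives
$$\sup_L\mathcal R_N(D_L,\eta)\le\eta n+\mathbb P_p(K>n)+\sqrt{2a^{-n}/N}.$$
Let $N\to\infty$ and $\eta\to0$, and then let $n\to\infty$. The two conditions on $b/a$ are restatements of $p<p_c$ and $\delta^2>p_c$.

For sharpness, fix $\beta>0$. Take layers of widths $w_0=1$ and $w_\ell=\lceil\beta\log(\ell+1)\rceil$ for $\ell\ge1$, and let $M(v)$ be the entire next layer. Then
$$\mathbb P_\rho(K=\infty)=\prod_{\ell\ge0}\big(1-(1-\rho)^{w_\ell}\big),$$
so $p_c=1-e^{-1/\beta}$.

On $D_L$, let $\psi$ vanish unless $s$ is constant on each layer $\ell<L$ and $u$ is constant on layer $L$. In that case, let $\psi$ be the product of these $L+1$ common signs.

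Consider a cluster $(A,B)$. If $A$ misses some layer $\ell<L$, the first such layer lies in $B$. Otherwise layer $L$ lies in $A\cup B$. Flipping $s$ on the former layer, or $u$ on the latter, reverses $\psi$. So $\psi$ is blind, and Lemma 1 gives
$$\mathcal R_N(D_L,\eta)\ge\tanh(\eta w_L)\prod_{\ell<L}\tanh(Jw_\ell).$$
Finally, $1-\tanh(Jw)\le2(1-p)^w$. When $p>p_c$, the right side of the display therefore has a positive limit as $L\to\infty$, and this limit does not depend on $\eta>0$. ∎

*Proof of Corollary 2.* The upper bound follows from (1) and the estimator $\hat f=0$.

For the lower bound we use two published facts about site percolation on $\mathbb Z^2$. Its threshold is below $0.68$ (Wierman, 1995). Above the threshold, the largest open component of a growing box contains a fixed positive fraction of the box, with probability tending to one (Penrose & Pisztora, 1996).

The torus contains a spanning box and is vertex-transitive. Hence
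$$\mathbb P_{0.68}(|A|\ge c_0d)\ge c_0$$
for an absolute $c_0>0$, after decreasing $c_0$ to cover small $d$.

If $b/a\ge35$, then $p'\ge34/50=0.68$ and $\delta^2\ge(34/36)^2>0.68$. Theorem 3 gives $\mathcal R_N\ge c_0\tanh(c_0\eta d)$. Bound (3) with $n=\lceil c_0d\rceil$ gives
$$\mathcal R_N^2\ge\frac{c_0}{64}\min\{1,\ b^{-c_0d}/N\}.$$
Averaging the two bounds on $\mathcal R_N$ proves the claim. ∎

*Proof of Corollary 3.* For part 1, counting paths from $r$ gives $\mathbb E_pK\le1/(1-kp)$. If $K>n$, at least $n/k$ of the first $n$ explored nodes are open. Since $p<1/k$, a Chernoff bound gives $\mathbb P_p(K>n)\le e^{-c_1n}$ for some $c_1>0$. Now apply Theorem 2 with $n=\lfloor\log N/(2\log(1/a))\rfloor$.

For part 2, choose $c_0>0$ with $k\delta^2(1-c_0)>1$, and reveal the graph during the exploration. While fewer than $c_0d$ nodes have been reached, each draw is new with probability at least $1-c_0$. Until then, the exploration dominates a branching process whose offspring count is the product of independent $\mathrm{Bernoulli}(\delta^2)$ and $\mathrm{Binomial}(k,1-c_0)$ variables.

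This process is supercritical, so $E_D\,\mathbb P_{\delta^2}(K\ge c_0d)$ is bounded below by a positive constant. Apply (2) and (3) with $n=\lceil c_0d\rceil$, and average over $D$ using $\sqrt x\ge x$ on $[0,1]$. The claim follows because $1-(1-\tau^2)^n\ge\frac12\min\{1,n\tau^2\}$, and because $\tau/\eta$ is bounded below for $0<\eta<\log(1/b)$. ∎

## C Limitations

The bounds are worst-case over complete-data laws and over mechanisms on the given graph. The hard mechanisms depend on parities, and the causal graphs in Theorem 4 are dense. Sparse or parametric models may be easier.

The drift in (2) and Theorem 3 may change from one record to the next, as may the law of $W$. Assumption 1 of CANMI allows this because it places no bound on derivatives. Bound (3) needs no drift.

Our results limit guarantees that hold uniformly over models. They do not contradict identification in a fixed model. Finally, Theorem 2 takes the reference mechanism as given and does not address its estimation.
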